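# DUALITY GAPS UNDER THE QUASI-RELATIVE INTERIOR SLATER CONDITION: A UNIVERSAL STATIONARY LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs over the positive cone of $l^p$, $1\le p<\infty$, whose constraints repeat one finite block, under a finitely checkable condition that yields a Slater point in the quasi-relative interior. We let finitely many right-hand sides vary and let the cost depend affinely on a point of a finite-dimensional cube. We determine exactly which primal values, dual values, and patterns of dual attainment can occur: they are described by an arbitrary compact convex set and an arbitrary $\sigma$-compact convex subset of it. For a given number of parameters, one pair of integer matrices produces all of them. For rational data and rational $p$, we show that absence of a duality gap is $\Pi^0_3$-complete, that dual attainment is $\Sigma^0_3$-complete, and that strong duality has Turing degree $\mathbf 0'''$. In this case we also characterize the real numbers that occur as gaps. The results apply to Lagrange and to Fenchel duality.

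**Key words.** convex programming, Lagrange duality, Fenchel duality, quasi-relative interior, duality gap, arithmetical hierarchy

**AMS subject classifications.** 90C46, 90C05, 90C25, 03D55

## 1. Introduction

The positive cone of $l^p$, $1\le p<\infty$, has no interior points, so Slater's condition is unavailable for constraints expressed by this cone. Its quasi-relative interior, in the sense of Borwein and Lewis [5], consists of the strictly positive sequences. It is natural to ask how much duality is secured by a Slater point of this weaker kind, and what must be checked in addition.

Something must be added, as an example of Gowda and Teboulle [13] indicates. Boţ, Csetnek, and Wanka [7] obtained strong duality by adding a hypothesis on a set built from the optimal value of the primal problem. That hypothesis is also necessary (see [6], [23]), so verifying it amounts to establishing strong duality. Further conditions rest on quasi-regularity [8] or closedness [4]. For countable linear programs they rest on transversality [19] or on a special choice of spaces [12]. Ernst and Théra [10] showed that in Banach spaces the classical interior-point condition is, in a certain sense, necessary. These works give criteria and counterexamples. They do not describe all the ways in which duality can fail in the presence of a quasi-relative Slater point, nor how complicated an exact criterion has to be.

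The example in [13] suggests a class in which both questions have precise answers. It minimizes $x_1$ over $l^2$ subject to $x_t+x_{t+1}=0$ for all $t$. Thus its constraints repeat a finite block, and the whole problem is given by finitely many integers. We consider all linear programs of this *stationary* form, with inequality constraints. We impose a condition (S) on the block, which can be tested by finite linear programming and which supplies a quasi-relative Slater point.

Our first result is a classification. Let finitely many right-hand sides vary, and let the cost depend affinely on a point of a cube. Then the primal values are described by a compact convex set $L$, while the dual values and their attainment are described by a $\sigma$-compact convex set $K\subseteq L$. We prove that every such pair in the unit cube occurs. Moreover, once the number of parameters is fixed, a single pair of integer matrices produces all pairs $(K,L)$, for all $p\in[1,\infty)$, through the choice of one real number in the cost (Theorem 4.2). This program therefore reproduces the primal values, dual values, and dual attainment of arbitrary Lagrange problems with a normed constraint space, if the parameters enter the objective affinely and the finite optimal values are bounded and normalized (Corollary 4.3).

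Our second result concerns rational data and rational $p$. We characterize the possible sets $K$ and the possible finite gaps, and we determine the exact complexity of zero duality gap and of dual attainment. Strong duality, and with it the additional hypothesis of [7], is Turing equivalent to the third iterate of the halting problem. In particular, every regularity condition that admits finite certificates misses infinitely many instances of strong duality with one fixed system of constraints.

Several ideas in the proofs come from other areas. Strong discounting can force complicated optimal paths, as shown by Boldrin and Montrucchio [3], and Nishimura and Yano [18] found chaotic solutions of dynamic linear programs. We use the encoding of circuits by linear programs [9], the simulation of machines by piecewise affine maps [15], [20], and the convex hull formulation of disjunctions [1]. The form of our results for rational data is modeled on the characterization of entropies by Hochman and Meyerovitch [14]. Related decision problems for iterated linear inequalities are treated in [2], [11]. Termination from all initial states was recently shown to be decidable over the reals and undecidable over the integers [24], [25], [26]. In our construction, simulating a machine with geometrically decaying variables gives only $K=L$. The gaps come from a separate device, based on a three-term moment problem, which makes summability of the multiplier impose a prescribed nonclosed condition while (S) is preserved.

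Section 2 fixes the setting and proves the necessary conditions on $(K,L)$. Section 3 contains the auxiliary constructions, and section 4 the classification. Rational data are treated in section 5 and Fenchel duality in section 6.

## 2. Preliminary notions and results

Let $p\in[1,\infty)$ and let $q\in(1,\infty]$ be the conjugate exponent. We write $l^p_+(\mathbb R^n)$ for the cone of nonnegative $p$-summable sequences $(x_t)_{t\ge0}$ in $\mathbb R^n$. Inequalities between vectors are componentwise, $\xi\gg0$ means that all components are positive, and $\mathbf 1$ is the vector of ones. The convex hull is denoted by $\operatorname{co}$, and $\sup\emptyset=-\infty$. For a subset $K$ of a product we put $K_u=\{w:(u,w)\in K\}$.

The *quasi-relative interior* $\operatorname{qri}C$ of a convex set $C$ consists of the $x\in C$ for which $\operatorname{cl}\operatorname{cone}(C-x)$ is a linear subspace. By [5], $x\in\operatorname{qri}l^p_+(\mathbb R^n)$ if and only if $x\in l^p(\mathbb R^n)$ and $x_t\gg0$ for all $t$.

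For $A,B\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$, put $(Tx)_t=Ax_t+Bx_{t+1}$ and $\hat b=(b,0,0,\dots)$. The *stationary linear program* with these data is
$$
(P)\qquad \inf\{\langle c,x_0\rangle:\ x\in l^p_+(\mathbb R^n),\ Tx-\hat b\in l^p_+(\mathbb R^m)\}.
$$
Its Lagrange dual is
$$
(D)\qquad \sup\{\langle b,y_0\rangle:\ y\in l^q(\mathbb R^m)\text{ satisfies (1)}\},
$$
where
$$
A^\top y_0\le c,\qquad y_t\ge0,\qquad A^\top y_{t+1}+B^\top y_t\le0\qquad(t\ge0).\tag{1}
$$
A sequence satisfying (1), summable or not, is called a *formal multiplier*. The optimal values satisfy $v(D)\le v(P)$. *Strong duality* means that they are equal and $(D)$ has an optimal solution.

Our standing condition is
$$
(S)\qquad\text{there exists }\bar x\in\mathbb R^n\text{ with }\bar x\gg0\text{ and }A\bar x\gg0.
$$
Under (S), take $\varepsilon>0$ small and then $M$ large. The sequence $x_t=M\varepsilon^t\bar x$ satisfies
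$$
x\in\operatorname{qri}l^p_+(\mathbb R^n),\qquad Tx-\hat b\in\operatorname{qri}l^p_+(\mathbb R^m).\tag{2}
$$

*Remark 2.1.* Assume (S) and $v(P)\in\mathbb R$, and let
$$
\mathcal E=\{(\langle c,x_0\rangle+r-v(P),\ \hat b-Tx+s):\ x\in l^p_+(\mathbb R^n),\ s\in l^p_+(\mathbb R^m),\ r\ge0\}.
$$
By (2) and [7, Theorem 4.6], strong duality holds if
$$
(0,0)\notin\operatorname{qri}\operatorname{co}(\mathcal E\cup\{(0,0)\}).\tag{3}
$$
Conversely, if strong duality holds with dual solution $y$, then the functional $(1,y)$ is nonnegative and not identically zero on $\mathcal E$. This gives (3). So (3) is equivalent to strong duality for these programs.

**Definition 2.2.** *Let $d\ge0$ and $e\ge1$. A* family *consists of matrices $A,B\in\mathbb R^{m\times n}$ satisfying* (S)*, with $m\ge e$, and an affine map $c:\mathbb R^d\to\mathbb R^n$. For $u\in[0,1]^d$ and $\beta\in\mathbb R^e$, let $(P_{u,\beta})$ and $(D_{u,\beta})$ be the problems with cost $c(u)$ and right-hand side $b=(\beta,0)$. Let $\operatorname{pr}$ be the projection onto the first $e$ coordinates. The family* realizes *a pair $(K,L)$ of subsets of $[0,1]^d\times\mathbb R^e$ if, for all $u$ and $\beta$,*
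$$
v(P_{u,\beta})=\sup_{w\in L_u}\langle\beta,w\rangle,\qquad \{\operatorname{pr}y_0:\ y\text{ is feasible for }(D_{u,\beta})\}=K_u.
$$

In this case $v(D_{u,\beta})=\sup_{w\in K_u}\langle\beta,w\rangle$, and the dual problem is solvable exactly when this supremum is attained.

**Proposition 2.3.** *For each $p$, every family realizes a pair $(K,L)$ in which $L\subseteq[0,1]^d\times\mathbb R^e_+$ is compact and convex and $K\subseteq L$ is $\sigma$-compact and convex.*

*Proof.* Let $\mathcal L$ be the set of $(u,\eta)\in[0,1]^d\times\mathbb R^m$ such that $\langle b,\eta\rangle\le\langle c(u),x_0\rangle$ whenever $b\in\mathbb R^m$ and $x$ is feasible for the right-hand side $b$. This set is closed and convex. Taking $x=0$ and $b\le0$ shows that $\eta\ge0$ on $\mathcal L$. Taking $x=(\bar x,0,\dots)$ and $b=A\bar x$ then shows that $\mathcal L$ is bounded.

For fixed $u$, the primal value is a convex, positively homogeneous function of $b\in\mathbb R^m$, and it is never $+\infty$. It is therefore either identically $-\infty$ or finite and sublinear. In both cases it is the support function of $\mathcal L_u$. So we may take $L=\{(u,\operatorname{pr}\eta):(u,\eta)\in\mathcal L\}$.

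The set $K$ prescribed by Definition 2.2 is convex, and $K\subseteq L$ by weak duality. The pairs $(u,y)$ with $y$ dual feasible and $\|y\|_q\le j$ form a compact set for coordinatewise convergence. Hence $K$ is $\sigma$-compact. □

Multiplying $c$ by a positive number rescales the last $e$ coordinates of $K$ and $L$. It is thus only a normalization to assume that these sets lie in $Q=[0,1]^{d+e}$.

The next lemma is the usual transversality argument (cf. [19]).

**Lemma 2.4.** *Assume* (S)*, and suppose that $\liminf_{t\to\infty}\|y_t\|=0$ for every formal multiplier $y$. Then $v(P)$ is the supremum of $\langle b,y_0\rangle$ over all formal multipliers.*

*Proof.* Let $x$ be feasible and let $y$ be a formal multiplier. For every $\tau\ge0$,
$$
\langle b,y_0\rangle\le\sum_{t=0}^{\tau}\langle y_t,Ax_t+Bx_{t+1}\rangle\le\langle c,x_0\rangle+\langle y_\tau,Bx_{\tau+1}\rangle.
$$
The last term tends to zero along a subsequence, so $\langle b,y_0\rangle\le v(P)$.

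For the opposite inequality, restrict $(P)$ to sequences vanishing after time $\tau$. This finite linear program is feasible by (S). Its dual maximizes $\langle b,y_0\rangle$ over the set $Y_\tau$ of all $(y_0,\dots,y_\tau)$ satisfying those inequalities of (1) that involve only these terms. If some $Y_\tau$ is empty, then $v(P)=-\infty$ and we are done. Otherwise, the inequalities
$$
\langle A\bar x,y_0\rangle\le\langle c,\bar x\rangle,\qquad\langle A\bar x,y_{t+1}\rangle\le-\langle B\bar x,y_t\rangle
$$
bound each $y_t$ independently of $\tau$. By finite linear programming duality, each $Y_\tau$ contains a point with $\langle b,y_0\rangle\ge v(P)$. A diagonal argument gives a formal multiplier with the same property. □

We need two notions from computability; for background see [21]. A *rational box* is a product of open intervals with rational endpoints. Sets $F_j\subseteq Q$ are *uniformly effectively closed* if an algorithm, given $j$, enumerates rational boxes whose removal from $Q$ leaves $F_j$. A single such set is *effectively closed*, and the union of such a sequence is *effectively $\sigma$-compact*.

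For a rational affine function $h$, the statement "$h<0$ on $F_j$" is computably enumerable in $(h,j)$. Indeed, it says that finitely many of the enumerated boxes cover the rational polytope $\{\omega\in Q:h(\omega)\ge0\}$, and this can be decided for each finite list of boxes.

**Lemma 2.5.** *Let $F\subseteq Q$.*

(a) *If $F$ is effectively closed, there is a computable sequence $(h_k)_{k\ge1}$ of rational affine functions such that $\operatorname{co}F=\{\omega\in Q:h_k(\omega)\le0\text{ for all }k\}$.*

(b) *If $F$ is effectively $\sigma$-compact, there is a computable sequence $(a_k)_{k\ge1}$ of rational affine functions such that $a_k\le k-1$ on $Q$ and*
$$
\operatorname{co}F=\{\omega\in Q:\ \sup_k a_k(\omega)<\infty\}.
$$

*In particular, both classes are stable under convex hulls.*

*Proof.* (a) Enumerate the rational affine functions that are negative on $F$, and use strict separation from the compact set $\operatorname{co}F$.

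(b) Write $F=\bigcup_{j\ge1}F_j$ with uniformly effectively closed $F_j$. Let $\mathcal A$ consist of the rational affine functions $a$ such that $a<j$ on $F_j$ for every $j$. Only the indices $j\le\max_Qa$ need checking, so $\mathcal A$ is computably enumerable. It contains $0$. Enumerate it as $(a_k)$, inserting copies of $0$ so that $a_k\le k-1$ on $Q$. The convex function $\sup_ka_k$ is at most $j$ on $F_j$, hence finite on $\operatorname{co}F$.

Conversely, let $\omega\in Q$ and $r=\sup_ka_k(\omega)<\infty$. Then $F\ne\emptyset$, since otherwise $\mathcal A$ contains all rational constants. Put $E=\bigcup_jF_j\times[j,\infty)$. The set $\operatorname{cl}\operatorname{co}E$ is the epigraph of a proper lower semicontinuous convex function. If it did not contain $(\omega,r+1)$, this function would have an affine minorant $a'$ with $a'(\omega)>r+1$. A rational affine $a$ with $a'-1<a<a'$ on $Q$ would then belong to $\mathcal A$ and satisfy $a(\omega)>r$, which is impossible.

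By Carathéodory's theorem, $(\omega,r+1)$ is therefore a limit of convex combinations of $d+e+2$ points of $E$. Pass to a subsequence along which the weights and the $Q$-components converge. If a weight has a positive limit, the last coordinate of the corresponding point stays bounded. Its $Q$-component then stays in a finite union of the $F_j$, and so converges to a point of $F$. The remaining $Q$-components contribute zero in the limit, because $Q$ is bounded. Thus $\omega\in\operatorname{co}F$. □

## 3. Stationary systems of linear inequalities

A *system* is a pair of rational polytopes $I\subseteq\mathbb R^N_+$ and $\mathcal P\subseteq\mathbb R^N_+\times\mathbb R^N_+$, for some $N$. A *run* is a sequence with $\eta_0\in I$ and $(\eta_t,\eta_{t+1})\in\mathcal P$ for all $t\ge0$. A set of sequences is *polytopal* if it is obtained from the set of runs of a system by deleting some coordinates. This property is preserved when coordinates are multiplied by positive rationals.

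We first show that linear inequalities can enforce a nonlinear recurrence. The reason is that infinitely many complementarity conditions add up to a single linear equation. We write $\xi^+$ for the componentwise positive part.

**Lemma 3.1.** *Let $U,V\in\mathbb Q^{N\times N}$, with $U$ strictly lower triangular, and let $r_{-1}\in\mathbb Q^N$. Suppose that the sequence determined by*
$$
r_t=(Ur_t+Vr_{t-1})^+\qquad(t\ge0)\tag{4}
$$
*stays in $[0,1]^N$. Then the set consisting of this one sequence is polytopal.*

*Proof.* Multiplying the $i$th coordinate by $\varepsilon^i$ preserves the form of (4) and replaces $U_{ij}$ by $\varepsilon^{i-j}U_{ij}$. We may therefore assume that $\|U^\top\|\le1/8$ in the operator norm induced by the maximum norm. Choose a rational $\theta\in(0,1)$ with $\theta\|V^\top\|\le1/8$.

Keeping $r_{-1}$ fixed, consider unknowns
$$
(r_t,\pi_t,\gamma_t)\in[0,1]^N\times[0,2]^N\times[0,N/(1-\theta)]\qquad(t\ge0)
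$$
subject to
$$
\begin{aligned}
\varphi_t&:=r_t-Ur_t-Vr_{t-1}\ge0,\\
\psi_t&:=\mathbf 1+U^\top\pi_t+\theta V^\top\pi_{t+1}-\pi_t\ge0,\\
\gamma_t&=\langle\mathbf 1,r_t\rangle+\theta\gamma_{t+1},\qquad\gamma_0=\langle\pi_0,Vr_{-1}\rangle.
\end{aligned}\tag{5}
$$
These conditions define a system; the two conditions involving $r_{-1}$ belong to its initial polytope. For all bounded sequences $(r_t)$ and $(\pi_t)$, telescoping gives
$$
\sum_{t\ge0}\theta^t\big(\langle\pi_t,\varphi_t\rangle+\langle\psi_t,r_t\rangle\big)=\sum_{t\ge0}\theta^t\langle\mathbf 1,r_t\rangle-\langle\pi_0,Vr_{-1}\rangle.\tag{6}
$$

On a run, $(\gamma_t)$ is bounded, so $\gamma_0=\sum_t\theta^t\langle\mathbf 1,r_t\rangle$. The right-hand side of (6) thus vanishes, and so does every term on the left. Since $\pi_t+\psi_t\ge\frac12\mathbf 1$, in each coordinate either $\varphi_t$ or $r_t$ is zero. Together with $\varphi_t,r_t\ge0$, this is (4).

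It remains to show that a run exists. Let $(r_t)$ solve (4), and let $J_t$ be the diagonal matrix with entry $1$ where $r_t$ is positive and $0$ elsewhere. The map
$$
(\pi_t)_t\mapsto\big(J_t(\mathbf 1+U^\top\pi_t+\theta V^\top\pi_{t+1})\big)_t
$$
sends the set of $[0,2]^N$-valued sequences into itself and is a contraction for the supremum norm. At its fixed point we have $\psi_t\ge0$ and $\langle\pi_t,\varphi_t\rangle=\langle\psi_t,r_t\rangle=0$. Put $\gamma_t=\sum_{j\ge0}\theta^j\langle\mathbf 1,r_{t+j}\rangle$. Then (6) yields the last equation of (5), and the other conditions are clear. □

A *counter machine* has finitely many states and finitely many nonnegative integer counters, which are initially zero. In each step it emits a letter from a finite alphabet, changes its state, and changes each counter by $-1$, $0$, or $1$. These actions depend only on the current state and on which counters are zero. Our machines run forever from a specified initial state. Counter machines can simulate Turing machines [17].

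**Lemma 3.2.** *Let $(\sigma_t)_{t\ge0}$ be the sequence emitted by a counter machine. Let $I\subseteq\mathbb R^N_+$ and, for each letter $\sigma$, $\mathcal P_\sigma\subseteq\mathbb R_+^N\times\mathbb R_+^N$ be rational polytopes. Then the set of sequences with $\xi_0\in I$ and $(\xi_t,\xi_{t+1})\in\mathcal P_{\sigma_t}$ for all $t$ is polytopal.*

*Proof.* Encode a configuration by the constant $1$, the indicators $\iota_j\in\{0,1\}$ of the states, and the numbers $\kappa_i=2^{-n_i}$, where $n_i$ is the content of counter $i$. A *case* is a pair $(j,Z)$ consisting of a state and a set of counters. Compute successively
$$
\zeta_i=(2\kappa_i-1)^+,\qquad\chi_{j,Z}=\Big(\iota_j-\sum_{i\in Z}(1-\zeta_i)-\sum_{i\notin Z}\zeta_i\Big)^+,\qquad\kappa_{i,j,Z}=(\kappa_i+\chi_{j,Z}-1)^+.
$$
Then $\zeta_i$ indicates whether counter $i$ is zero. The vector $\chi$ is the unit vector of the case formed by the current state and the set of zero counters, and $\kappa_{i,j,Z}=\chi_{j,Z}\kappa_i$.

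The new state indicators are sums of components of $\chi$. If the case $(j,Z)$ changes counter $i$ by $\epsilon_i(j,Z)$, the new value of $\kappa_i$ is $\sum_{j,Z}2^{-\epsilon_i(j,Z)}\kappa_{i,j,Z}$. All these numbers lie in $[0,1]$. Listed in the order of computation, they obey a recurrence (4), with the initial configuration stored in $r_{-1}$. By Lemma 3.1, there is a system that has a run and whose runs all carry the correct sequence $(\chi_t)$.

Let $\mathcal H$ be the convex hull of the union, over all cases, of the sets $\{\chi\}\times\mathcal P_\sigma$, where $\chi$ is the unit vector of the case and $\sigma$ is the letter it emits. Unit vectors are extreme points of the simplex, so the section of $\mathcal H$ over $\chi_t$ is exactly $\mathcal P_{\sigma_t}$. It suffices to adjoin the conditions $\xi_0\in I$ and $(\chi_t,\xi_t,\xi_{t+1})\in\mathcal H$. □

The next lemma is the source of the duality gaps. It forces a small input to grow for a prescribed time and then to disappear, using only fixed homogeneous linear constraints. Put
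$$
\Lambda=\operatorname{diag}(32,64,128),\qquad\Delta(\mu)=\mu^1-2\mu^2+\mu^3,\qquad\Gamma=\{\mu\in\mathbb R^3_+:\ \mu^2\le\mu^1,\ \Delta(\mu)\ge0\},
$$
where superscripts on $\mu$ denote coordinates.

**Lemma 3.3.** *Let $(\ell_k)_{k\ge1}$ be positive integers with $\ell_{k+1}\ge2\ell_k$. Put $t_k=\ell_1+\dots+\ell_k$ and $\nu_k=\ell_k-1$. Given numbers $\lambda_k\ge0$, let*
$$
\hat o_{t_k}=4^{-t_k}\lambda_k(1,2^{-\nu_k},4^{-\nu_k}),\qquad\hat o_t=0\text{ for all other }t.\tag{7}
$$
*There is exactly one sequence $(\mu_t)$ in $\Gamma$ such that $\mu_0=0$ and, for every $t\ge0$,*
$$
\mu_{t+1}=\Lambda(\mu_t-\delta_t\mathbf 1)+\hat o_{t+1}\quad\text{for some }\delta_t\ge0.\tag{8}
$$
*It is given by $\mu_{t_k+j}=\Lambda^j\hat o_{t_k}$ for $0\le j\le\nu_k$, and $\mu_t=0$ at all other times. In particular,*
$$
\mu_{t_k-1}=0,\qquad\mu_{t_k+\nu_k}\ge2^{k-5}\lambda_k\mathbf 1.\tag{9}
$$

*Proof.* Note that $t_k+\nu_k+1\le t_{k+1}-1$. For $0\le j\le\nu_k$, the vector $\Lambda^j\hat o_{t_k}$ is a nonnegative multiple of $(1,s,s^2)$ with $s=2^{j-\nu_k}\le1$, so it lies in $\Gamma$. For $j=\nu_k$ it equals $H_k\mathbf 1$, where $H_k=32^{\nu_k}4^{-t_k}\lambda_k$. The stated sequence therefore solves (8), with $\delta_{t_k+\nu_k}=H_k$ and all other $\delta_t$ equal to zero. Since $t_k\le2\ell_k$ and $\ell_k\ge k$, we have $H_k\ge2^{\ell_k-5}\lambda_k\ge2^{k-5}\lambda_k$.

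Now take any solution. If $\mu_t=0$ and $\hat o_{t+1}=0$, nonnegativity forces $\mu_{t+1}=0$. In particular $\mu_{t_1-1}=0$. Suppose that $\mu_{t_k-1}=0$, and put $\tau=t_k+\nu_k$. Then
$$
\mu_\tau=H_k\mathbf 1-\sum_{j=1}^{\nu_k+1}\delta_{\tau-j}\Lambda^j\mathbf 1,\qquad 0\le\Delta(\mu_\tau)=-\sum_{j=1}^{\nu_k+1}\delta_{\tau-j}\,32^j(2^j-1)^2.
$$
All these $\delta_{\tau-j}$ must vanish, so the solution has the stated form up to time $\tau$. Next, $\mu_{\tau+1}=(H_k-\delta_\tau)(32,64,128)$, and this vector belongs to $\Gamma$ only if it is zero. The solution then stays zero up to time $t_{k+1}-1$. Induction on $k$ completes the proof. □

## 4. Lagrange duality

We first realize effectively given pairs. The general case will follow by realizing one pair that contains all others as sections.

**Theorem 4.1.** *Let $L\subseteq Q$ be convex and effectively closed, and let $K\subseteq L$ be convex and effectively $\sigma$-compact. Then there is a family with integer coefficients that realizes $(K,L)$ for every $p\in[1,\infty)$.*

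*Proof.* Choose $(h_k)$ for $L$ and $(a_k)$ for $K$ as in Lemma 2.5. Call a pair consisting of $\omega=(u,w)\in Q$ and a sequence $(\lambda_k)_{k\ge1}$ in $[0,1]$ *admissible* if
$$
h_k(\omega)\le0,\qquad a_k(\omega)\le\lambda_1+\dots+\lambda_{k-1}\qquad(k\ge1).\tag{10}
$$
We construct a family whose formal multipliers encode exactly the admissible pairs.

*Step 1: a program that checks* (10). We use nonnegative real registers
$$
\omega_0,\omega_1,\dots,\omega_{d+e},\quad R,\quad s_+,\ s_-,\quad z=(z^1,z^2,z^3),\quad o=(o^1,o^2,o^3).
$$
Initially $\omega_0=1$, the point $\omega=(\omega_1,\dots,\omega_{d+e})\in Q$ is arbitrary, and $z=\lambda_1\mathbf 1$ with arbitrary $\lambda_1\in[0,1]$. The other registers are zero. There are finitely many instructions:

- IDLE has no effect of its own.
- An ADD instruction adds one of $\omega_0,\dots,\omega_{d+e},R$ to one of $s_+,s_-$.
- TEST can be executed only if $s_+\le s_-$, and it resets both to zero.
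- FIRE copies $z$ to $o$, adds $z^1$ to $R$, and then replaces $z$ by $\lambda\mathbf 1$, with arbitrary $\lambda\in[0,\omega_0]$.

In addition, every instruction other than FIRE replaces $z$ by $(z^1,z^2/2,z^3/4)$ and $o$ by $0$. Registers not mentioned keep their values. For each instruction $\sigma$, the possible pairs of old and new register contents form a rational polyhedral cone $\mathcal C_\sigma$.

After denominators are cleared, the inequalities $h_k(\omega)\le0$ and $a_k(\omega)\le R$ are enforced by a finite word of ADD and TEST instructions, which is computable from $k$. Take a counter machine working in stages $k=1,2,\dots$. In stage $k$ it emits this word, with IDLE inserted while it computes, and it ends the stage with FIRE. Let $\ell_k$ be the number of steps in stage $k$.

We can ensure that $\ell_{k+1}\ge2\ell_k$ by using two extra counters alternately. One is raised at every step of the current stage. The other holds the length of the preceding stage, and before emitting FIRE the machine runs it down to zero, spending two IDLE steps per unit.

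Let $\lambda_k\mathbf 1$ be the content of $z$ at the start of stage $k$. During that stage $R=\lambda_1+\dots+\lambda_{k-1}$. Hence the infinite executions correspond exactly to the admissible pairs. In the notation of Lemma 3.3, the register $o$ holds $\lambda_k(1,2^{-\nu_k},4^{-\nu_k})$ at time $t_k$, and zero at all other times.

*Step 2: passage to a fixed cone.* No instruction more than doubles the largest register. So the register vector at time $t$, multiplied by $2^{-t}$, is a point $\xi_t$ of the unit cube. Apply Lemma 3.2 with
$$
\mathcal P_\sigma=\{(\xi,\xi'):\ 0\le\xi,\xi'\le\mathbf 1,\ (\xi,2\xi')\in\mathcal C_\sigma\}.
$$
We obtain a system $(I,\mathcal P)$ whose runs $(\eta_t)$ project onto exactly the scaled executions $(\xi_t)$. Write $o(\eta)$ for the three coordinates of $\eta$ that belong to the register $o$.

Let $\mathcal C$ be the set of pairs of nonnegative vectors $y=(\eta,\vartheta,\mu)$ and $y'=(\eta',\vartheta',\mu')$ such that
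$$
\vartheta'=\vartheta/2,\qquad(\eta,2\eta')\in\vartheta\mathcal P,\qquad\mu'\in\Gamma,\qquad\mu'=\Lambda(\mu-\delta\mathbf 1)+o(\eta')\text{ for some }\delta\ge0.
$$
This is a rational polyhedral cone. Since $\mathcal P$ is bounded and $\mu'\le\Lambda\mu+o(\eta')$, there is a constant $M$ such that
$$
\langle\mathbf 1,y'\rangle\le M\langle\mathbf 1,y\rangle\qquad\text{for all }(y,y')\in\mathcal C.\tag{11}
$$
Put $J=I\times\{1\}\times\{0\}$, and let $J(u)$ be the part of $J$ on which $(\omega_1,\dots,\omega_d)=u$. Order the coordinates of $y$ so that $\omega_{d+1},\dots,\omega_{d+e}$ come first. The sequences satisfying
$$
y_0\in J(u),\qquad(y_t,y_{t+1})\in\mathcal C\quad(t\ge0)\tag{12}
$$
are exactly those of the form
$$
y_t=(2^{-t}\eta_t,\ 2^{-t},\ \mu_t),\tag{13}
$$
where $(\eta_t)$ is a run belonging to an admissible pair $((u,w),(\lambda_k))$ and $(\mu_t)$ is the sequence of Lemma 3.3. Indeed, the input $o(2^{-t}\eta_t)$ is $4^{-t}$ times the content of the register $o$, which is (7). Note that $\operatorname{pr}y_0=w$.

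*Step 3: the matrices.* With rational coefficients and an affine map $c_2$, write
$$
\mathcal C=\{(y,y')\ge0:\ A_1^\top y'+B_1^\top y\le0\},\qquad J(u)=\{y\ge0:\ A_2^\top y\le c_2(u)\}.
$$
We include in the second description a redundant upper bound for $\langle\mathbf 1,y\rangle$. Let $E$ be the matrix of ones of the same size as $A_2$, and put
$$
A=(A_1\ \ A_2),\qquad B=(B_1\ \ {-M_1E}),\qquad c(u)=(M_2\mathbf 1,\ c_2(u)).
$$
By (11), we can choose the integer $M_1$ so that $A_2^\top y'\le M_1E^\top y$ on $\mathcal C$. As $J$ is bounded, we can choose the integer $M_2$ so that $A_1^\top y\le M_2\mathbf 1$ on $J$. Then (1) is equivalent to (12). One column of $A$ is $\mathbf 1$, so (S) holds with $\bar x$ equal to the corresponding unit vector plus a small positive multiple of $\mathbf 1$. Multiplying $A$, $B$, and $c$ by a common denominator makes all coefficients integers.

*Step 4: the realized pair.* If $(\omega,(\lambda_k))$ is admissible, then $\omega\in L$. Conversely, every $\omega\in L$ is admissible with all $\lambda_k=1$, because $a_k\le k-1$. Thus $\operatorname{pr}y_0$ ranges over $L_u$ as $y$ ranges over the formal multipliers. By (9) and (13), every formal multiplier satisfies $y_{t_k-1}\to0$. Lemma 2.4 gives
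$$
v(P_{u,\beta})=\sup_{w\in L_u}\langle\beta,w\rangle.
$$

Suppose that a formal multiplier belongs to $l^q$. It is then bounded, so (9) gives $\lambda_k=O(2^{-k})$. By (10), $\sup_ka_k(\omega)\le\sum_k\lambda_k<\infty$, and hence $\omega\in K$.

Conversely, let $\omega\in K$ and choose a positive integer $k_0\ge\sup_ka_k(\omega)$. Put $\lambda_k=1$ for $k\le k_0$ and $\lambda_k=0$ afterwards. Then (10) holds, since $\omega\in L$ and $a_k(\omega)\le\min\{k-1,k_0\}$. The sequence $(\mu_t)$ is eventually zero, so a corresponding formal multiplier is $O(2^{-t})$ and belongs to every $l^q$. Therefore $\operatorname{pr}y_0$ ranges over $K_u$ on the dual feasible set. □

We come to the main result. Together with Proposition 2.3, it describes completely the primal values, dual values, and dual attainment of families.

**Theorem 4.2.** *For every $d\ge0$ and $e\ge1$ there are integer matrices $A,B$ satisfying* (S)*, an integer matrix $G$, and integer vectors $c^{(0)},c^{(1)},c^{(2)}$ with the following property. For every compact convex set $L\subseteq[0,1]^{d+e}$ and every $\sigma$-compact convex set $K\subseteq L$, there is $\alpha\in[0,1]$ such that the family with matrices $A,B$ and cost*
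$$
c(u)=c^{(0)}+\alpha c^{(1)}+\alpha^2c^{(2)}+Gu\tag{14}
$$
*realizes $(K,L)$ for every $p\in[1,\infty)$.*

*Proof.* Let $(O_i)_{i\ge0}$ be a computable list of the rational boxes in $\mathbb R^{d+e}$. Using a computable bijection, label the ternary digits of a point $\alpha$ of the middle-thirds Cantor set as $\alpha(j,i)\in\{0,2\}$, with $j,i\ge0$. Put
$$
F_j^\alpha=Q\setminus\bigcup\{O_i:\alpha(j,i)=2\}.
$$
Every sequence of compact subsets of $Q$ equals $(F_j^\alpha)_{j\ge0}$ for some $\alpha$. Define
$$
F_j=\{(\alpha,\alpha^2,\omega):\ \alpha\text{ is in the Cantor set and }\omega\in F_0^\alpha\cap F_j^\alpha\}\subseteq[0,1]^{2+d+e}.
$$

These sets are uniformly effectively closed. To see this, first remove the points $(\alpha,\alpha',\omega)$ with $\alpha'\ne\alpha^2$ or with $\alpha$ outside the Cantor set. Then, for each $i$, remove those with $\omega\in O_i$ for which $\alpha(0,i)=2$ or $\alpha(j,i)=2$. On the Cantor set, each digit condition is described by a computable finite union of rational open intervals.

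By Lemma 2.5, the set $L^*=\operatorname{co}F_0$ is effectively closed, and $K^*=\operatorname{co}\bigcup_{j\ge1}F_j\subseteq L^*$ is effectively $\sigma$-compact. Theorem 4.1, with $d+2$ in place of $d$, gives an integer family realizing $(K^*,L^*)$. Fixing its first two parameters at $(\alpha,\alpha^2)$ gives a cost of the form (14).

Given $(K,L)$, choose $\alpha$ with $F_0^\alpha=L$ and $\bigcup_{j\ge1}F_j^\alpha=K$. A convex combination of points of the parabola equals $(\alpha,\alpha^2)$ only if all points with positive weight equal $(\alpha,\alpha^2)$. The sections of $L^*$ and $K^*$ over this point are therefore $\operatorname{co}L=L$ and $\operatorname{co}K=K$. □

The theorem allows a comparison with arbitrary problems with cone constraints. Let $X_0$ be a set, $Y$ a normed space, and $C\subseteq Y$ a convex cone with dual cone $C^*$. Let $f_0,\dots,f_d:X_0\to\mathbb R$, and let $g:X_0\to Y$ satisfy $g(X_0)\cap(-C)\ne\emptyset$. For $u\in[0,1]^d$ put $f_u=f_0+\sum_{i=1}^du_if_i$, and consider
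$$
(P'_u)\quad\inf_{x\in X_0,\ g(x)\in-C}f_u(x),\qquad\qquad(D'_u)\quad\sup_{y^*\in C^*}\ \inf_{x\in X_0}\,[f_u(x)+\langle y^*,g(x)\rangle].
$$
If the finite optimal values of these problems form a bounded set, we can place them in $(0,1]$ by scaling the objective and adding a constant.

**Corollary 4.3.** *Suppose that all finite values among $v(P'_u)$ and $v(D'_u)$, $u\in[0,1]^d$, lie in $(0,1]$. Take the data of Theorem 4.2 with $e=1$. There is $\alpha\in[0,1]$ such that, for all $p\in[1,\infty)$ and all $u\in[0,1]^d$,*
$$
v(P_{u,1})=v(P'_u),\qquad v(D_{u,1})=v(D'_u).
$$
*When the dual value is finite, $(D_{u,1})$ has an optimal solution if and only if $(D'_u)$ has one.*

*Proof.* The set $L=\{(u,w)\in Q:w\le v(P'_u)\}$ is compact and convex, since $v(P'_u)$ is an infimum of affine functions of $u$. Let $K$ consist of the $(u,w)\in Q$ for which some $y^*\in C^*$ satisfies
$$
w\le f_u(x)+\langle y^*,g(x)\rangle\qquad\text{for all }x\in X_0.
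$$
Then $K$ is a convex subset of $L$. By the Banach–Alaoglu theorem, the part of $K$ obtained with $\|y^*\|\le j$ is compact. The section $K_u$ is empty if $v(D'_u)=-\infty$. Otherwise it is $[0,v(D'_u)]$ or $[0,v(D'_u))$, according as $(D'_u)$ is solvable or not. Theorem 4.2 now gives the assertion. □

*Example 4.4.* Let $L=\{(u,w)\in[0,1]^2:w\le1-u^2\}$, and obtain $K$ by deleting the extreme points $(u,1-u^2)$ with irrational $u$. Theorem 4.1 applies and gives a stationary program satisfying (S), with integer constraints and a cost $c'+uc''$, where $c',c''$ are integer vectors. For every $u\in[0,1]$, both optimal values equal $1-u^2$. A Lagrange multiplier exists if and only if $u$ is rational.

## 5. Regularity conditions for rational data

Throughout this section $p\in[1,\infty)$ is a fixed rational number. Let $\mathcal D$ be the set of rational data $(A,B,b,c)$ satisfying (S). Membership in $\mathcal D$ is decidable.

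Recall that a relation is $\Sigma^0_k$, respectively $\Pi^0_k$, if it is obtained from a decidable relation by $k$ alternating blocks of integer quantifiers beginning with $\exists$, respectively $\forall$. Hardness and completeness refer to computable many-one reductions. The Turing degree of a $\Sigma^0_3$-complete set is denoted by $\mathbf 0'''$.

For data in $\mathcal D$, an integer $j\ge1$, and a rational $r$, consider the statements
$$
\begin{aligned}
\Phi(j,r):&\quad(P)\text{ has a feasible }x\text{ with }\|x\|_p\le j\text{ and }\langle c,x_0\rangle\le r,\\
\Psi(j,r):&\quad(D)\text{ has a feasible }y\text{ with }\|y\|_q\le j\text{ and }\langle b,y_0\rangle\ge r.
\end{aligned}
$$
Both are $\Pi^0_1$, uniformly in the data. Indeed, by a diagonal argument, each holds if and only if for every $\tau$ there are terms with indices $0,\dots,\tau$ that satisfy the two bounds and the constraints involving only these terms. For a given $\tau$ this is a sentence about the ordered field of reals, because $p$ is rational. It is decidable by Tarski's theorem [22].

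**Theorem 5.1.** *A set $K\subseteq Q$ is the first member of a pair realized by a family with rational coefficients if and only if it is convex and effectively $\sigma$-compact.*

*Proof.* For sufficiency, apply Theorem 4.1 with $L=Q$. For necessity, convexity was shown in Proposition 2.3. Let $K_{j,\tau}$ be the set of $(u,w)\in Q$ for which some $(y_0,\dots,y_\tau)$ of $q$-norm at most $j$ satisfies $\operatorname{pr}y_0=w$ and the inequalities of (1), with cost $c(u)$, that involve only these terms. This set is compact. By Tarski's theorem we can decide whether a rational box misses it. So the sets $\bigcap_\tau K_{j,\tau}$ are uniformly effectively closed, and by a diagonal argument their union is $K$. □

**Theorem 5.2.** *For data in $\mathcal D$, the following statements hold.*

(a) *The property $v(P)=v(D)$ is $\Pi^0_3$-complete.*

(b) *The existence of an optimal solution of $(D)$ is $\Sigma^0_3$-complete.*

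(c) *Strong duality is $\Sigma^0_3$-hard and has Turing degree $\mathbf 0'''$.*

(d) *Strong duality is still $\Sigma^0_2$-hard on a computable sequence of instances in which $v(P)=1$, the dual problem is solvable, and the gap is $0$ or $1$.*

*All lower bounds hold for one fixed integer triple $(A,B,b)$, with only the rational cost $c$ varying, and with finite optimal values.*

*Proof.* We have $v(P)=v(D)$ if and only if, for all rationals $r<r'$, there is $j$ such that $\Psi(j,r)$ or $\Phi(j,r')$ holds. This is a $\Pi^0_3$ condition.

The dual objective attains its maximum on the feasible points of norm at most $j$, whenever there are any. Hence $(D)$ is solvable if and only if
$$
\exists j\ \exists r\ \big[\Psi(j,r)\ \text{ and }\ \forall j'\ \forall r'\ \big(\Psi(j',r')\Rightarrow\Psi(j,r')\big)\big].
$$
This is a $\Sigma^0_3$ condition. Strong duality is the conjunction of the two, so its degree is at most $\mathbf 0'''$.

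For the lower bounds, let $(W_k)_{k\ge1}$ be a standard enumeration of the computably enumerable sets of positive integers. The set $\{k:W_k\text{ is finite}\}$ is $\Sigma^0_2$-complete, and $\{k:W_k\text{ is cofinite}\}$ is $\Sigma^0_3$-complete [21, Chapter IV]. For $j,k\ge1$ define
$$
\begin{array}{ll}
r_{3k,j}=1-2^{-|\{1,\dots,j\}\setminus W_k|},&\bar r_{3k}=1,\\[3pt]
r_{3k+1,j}=\sum_{1\le h\le j,\ h\notin W_k}2^{-h},&\bar r_{3k+1}=1-\sum_{h\in W_k}2^{-h},\\[3pt]
r_{3k+2,j}=1\text{ if }W_k\subseteq\{1,\dots,j\},\text{ and }0\text{ otherwise},\quad&\bar r_{3k+2}=1.
\end{array}
$$
Then $0\le r_{i,j}\le\bar r_i\le1$ for $i\ge3$. Replacing $W_k$ by the finite part enumerated so far exhibits each of these numbers as the limit of a nonincreasing rational sequence, computable from the indices.

Put $u_i=(1/i,1/i^2)$. It follows that
$$
F=\bigcup_{i\ge3,\ j\ge1}\{u_i\}\times[0,r_{i,j}]
$$
is effectively $\sigma$-compact, and that
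$$
\bar F=\big(\{(0,0)\}\times[0,1]\big)\cup\bigcup_{i\ge3}\{u_i\}\times[0,\bar r_i]
$$
is effectively closed. By Lemma 2.5 and Theorem 4.1, an integer family realizes $(\operatorname{co}F,\operatorname{co}\bar F)$. The points $(0,0)$ and $u_i$ lie on a parabola, so taking convex hulls does not change the sections over $u_i$. For $\beta=1$ and cost $c(u_i)$ we therefore have
$$
v(P)=\bar r_i,\qquad v(D)=\sup_jr_{i,j},
$$
and $(D)$ is solvable exactly when the supremum over $j$ is attained.

For $i=3k$, the gap is zero exactly when $W_k$ is not cofinite. This proves (a). For $i=3k+1$, the gap is always zero, and $(D)$ is solvable exactly when $W_k$ is cofinite. This proves (b) and (c). For $i=3k+2$, the dual problem is solvable, and the gap is $0$ if $W_k$ is finite and $1$ otherwise. This proves (d). □

By Remark 2.1, parts (c) and (d) also measure the difficulty of the hypothesis (3) of [7]. By (d), even when the optimal value in (3) is known, neither the validity nor the failure of (3) admits a complete system of algorithmically checkable finite certificates.

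**Corollary 5.3.** *Let $\mathcal R\subseteq\mathcal D$ be a sufficient condition for strong duality. If $\mathcal R$ is $\Pi^0_3$, in particular if it is decidable or computably enumerable, then strong duality holds and $\mathcal R$ fails for infinitely many rational costs with the fixed constraints of Theorem 5.2. The analogous statement holds for every $\Sigma^0_3$ sufficient condition for zero duality gap.*

*Proof.* Suppose that $\mathcal R$ missed only finitely many such instances. Adding them to $\mathcal R$ would give a $\Pi^0_3$ description of strong duality for these constraints, contrary to its $\Sigma^0_3$-hardness. The second assertion follows in the same way from $\Pi^0_3$-hardness. □

**Theorem 5.4.** *A real number $\gamma\ge0$ equals $v(P)-v(D)$ for some data in $\mathcal D$ with finite optimal values if and only if the set $\{r\in\mathbb Q:r>\gamma\}$ is $\Sigma^0_2$.*

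*Proof.* For such data, the gap is less than $r$ if and only if there are $j,r',r''$ with $r''-r'<r$, $\Phi(j,r'')$, and $\Psi(j,r')$. This is a $\Sigma^0_2$ condition.

Conversely, suppose that $r>\gamma$ is equivalent to $\exists j\,\forall i\ \Theta(r,j,i)$, with $\Theta$ decidable. Fix an integer $M>\gamma$. For rational $r\in[0,M]$, let $F_{r,j}=[0,1-r/M]$ if $\Theta(r,j,i)$ holds for all $i$, and let $F_{r,j}=\emptyset$ otherwise. These sets are uniformly effectively closed, and their union is $K=[0,1-\gamma/M)$. Apply Theorem 4.1 with $d=0$, $e=1$, and $L=[0,1]$. For $\beta=M$ we get $v(P)=M$ and $v(D)=M-\gamma$. □

*Remark 5.5.* We have not classified primal attainment, and we have not tried to make the matrices small. For rational families we have characterized the sets $K$, and we have shown that every effectively closed convex $L$ with $K\subseteq L\subseteq Q$ can accompany $K$. We do not know whether other sets $L$ occur for rational families.

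## 6. Fenchel duality

In [7], Lagrange duality is derived from Fenchel duality by the method of Magnanti [16]. We pass in the opposite direction by means of a slack variable. Let $X=l^p(\mathbb R^n)\times l^p(\mathbb R^m)$, let $g$ be the indicator function of the positive cone of $X$, and put
$$
f(x,s)=\begin{cases}\langle c,x_0\rangle&\text{if }Tx-s=\hat b,\\+\infty&\text{otherwise.}\end{cases}
$$
With $f^*$ and $g^*$ denoting the conjugate functions, consider
$$
(P_F)\quad\inf_{X}\,(f+g),\qquad\qquad(D_F)\quad\sup_{z^*\in X^*}\{-f^*(-z^*)-g^*(z^*)\}.
$$

**Proposition 6.1.** *Assume* (S)*. Then $f$ and $g$ are proper, convex, and lower semicontinuous, and*
$$
\operatorname{qri}\operatorname{dom}f\cap\operatorname{qri}\operatorname{dom}g\ne\emptyset,\qquad\operatorname{dom}g-\operatorname{dom}g=X.\tag{15}
$$
*Moreover, $v(P_F)=v(P)$. The points at which the objective of $(D_F)$ is finite correspond bijectively to the feasible points of $(D)$, with equal objective values.*

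*Proof.* The domain of $f$ is a closed affine set, on which $f$ is continuous and affine. It is thus its own quasi-relative interior, and (15) follows from (2). The equality $v(P_F)=v(P)$ is immediate.

Write $z^*=-(x^*,y)$ and $\hat c=(c,0,\dots)$. Then $g^*(z^*)$ is zero if $x^*\ge0$ and $y\ge0$, and it is $+\infty$ otherwise. Further,
$$
f^*(x^*,y)=\sup_x\,\langle x^*+T^*y-\hat c,\ x\rangle-\langle b,y_0\rangle.
$$
The dual objective is therefore finite exactly when $y\ge0$ and $x^*=\hat c-T^*y\ge0$, that is, when $y$ satisfies (1) and $x^*$ is its slack. Its value is then $\langle b,y_0\rangle$. □

The results of sections 4 and 5 consequently hold for $(P_F)$ and $(D_F)$, with dual solvability understood as attainment of a finite value. All these problems satisfy (15), which implies the conditions imposed on the domains in Theorems 3.5, 3.8, and 3.10 of [7].

## References

[1] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998), pp. 3–44.

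[2] A. M. Ben-Amram et al., *Termination analysis of linear-constraint programs*, Found. Trends Program. Lang., 10 (2026), pp. 1–145; arXiv:2509.06752.

[3] M. Boldrin and L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory, 40 (1986), pp. 26–39.

[4] J. M. Borwein, R. S. Burachik, and L. Yao, *Conditions for zero duality gap in convex programming*, arXiv:1211.4953, 2012.

[5] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, part I: Quasi relative interiors and duality theory*, Math. Program., 57 (1992), pp. 15–48.

[6] R. I. Boţ and E. R. Csetnek, *Regularity conditions via generalized interiority notions in convex optimization: New achievements and their relation to some classical statements*, Optimization, 61 (2012), pp. 35–65.

[7] R. I. Boţ, E. R. Csetnek, and G. Wanka, *Regularity conditions via quasi-relative interior in convex programming*, SIAM J. Optim., 19 (2008), pp. 217–233.

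[8] D. V. Cuong, B. S. Mordukhovich, N. M. Nam, and G. Sandine, *Fenchel–Rockafellar theorem in infinite dimensions via generalized relative interiors*, Optimization, 72 (2023), pp. 135–162.

[9] D. Dobkin, R. J. Lipton, and S. Reiss, *Linear programming is log-space hard for P*, Inform. Process. Lett., 8 (1979), pp. 96–97.

[10] E. Ernst and M. Théra, *On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces*, Math. Program., 117 (2009), pp. 149–161.

[11] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, *On the decidability of reachability in linear time-invariant systems*, arXiv:1802.06575, 2018.

[12] A. Ghate, *Circumventing the Slater conundrum in countably infinite linear programs*, European J. Oper. Res., 246 (2015), pp. 708–720.

[13] M. S. Gowda and M. Teboulle, *A comparison of constraint qualifications in infinite-dimensional convex programming*, SIAM J. Control Optim., 28 (1990), pp. 925–935.

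[14] M. Hochman and T. Meyerovitch, *A characterization of the entropies of multidimensional shifts of finite type*, Ann. of Math., 171 (2010), pp. 2011–2038.

[15] P. Koiran, M. Cosnard, and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[16] T. L. Magnanti, *Fenchel and Lagrange duality are equivalent*, Math. Program., 7 (1974), pp. 253–258.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[18] K. Nishimura and M. Yano, *Chaotic solutions in dynamic linear programming*, Chaos Solitons Fractals, 7 (1996), pp. 1941–1953.

[19] H. E. Romeijn and R. L. Smith, *Shadow prices in infinite-dimensional linear programming*, Math. Oper. Res., 23 (1998), pp. 239–256.

[20] H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci., 50 (1995), pp. 132–150.

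[21] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, Berlin, 1987.

[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, 1951.

[23] C. Zălinescu, *On the use of the quasi-relative interior in optimization*, Optimization, 64 (2015), pp. 1795–1823.

[24] *On the termination of linear constraint loops*, preprint, arXiv:2612.20477.

[25] *Termination is decidable for linear constraint loops over the reals*, preprint, arXiv:2612.11770.

[26] *Termination is undecidable for linear constraint loops over the integers*, preprint, arXiv:2612.41275.
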